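\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Robust Quadratic Constraints with Two Integer Uncertain Parameters\\ Need Semidefinite and Convex Algebraic Reformulations of Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust constraints that depend quadratically, but not necessarily convexly, on integer uncertain parameters with $Q$ bits each. For one parameter there is an exact linear reformulation of size $O(Q)$, and for two there is an exact copositive reformulation of order $O(Q)$. We prove that for two parameters every exact semidefinite reformulation has size $2^{\Omega(Q)}$, although the worst case can be computed in polynomial time. The same bound holds for hyperbolic, exponential cone and power cone programs, and for all convex sets described by polynomial inequalities, where size counts the variables and the degrees of the constraints. It follows that, in any fixed dimension, the integer points of a polytope admit such a reformulation of polynomial size if and only if they lie on polynomially many lines. We obtain the same exponential bound for the five-dimensional polytope of first and second moments of two $Q$-bit integer random variables, and for convex quadratic costs over a product of two polygons. The main tool is a selection theorem for arbitrary low-dimensional functions on the lines of the plane. The constant in our exponent is absolute but very small.
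\end{abstract}

\section{Introduction}
Many decision problems under uncertainty contain constraints of the form
\begin{equation}\label{eq:robust}
\bm\xi^\top\bm D(\bm x)\bm\xi+\bm b(\bm x)^\top\bm\xi+b_0(\bm x)\le 0\qquad\forall\bm\xi\in\Xi .
\end{equation}
Here, $\bm x$ is the decision, $\bm\xi$ collects the uncertain parameters, and $\bm D$, $\bm b$ and $b_0$ are affine functions. The usual way to handle \eqref{eq:robust} is to replace it with a short system of convex constraints in $\bm x$ and some auxiliary variables \cite{BEN}. Such a system can be inserted into any larger model and passed to a conic solver.

Demands, counts and similar quantities are integers. Mittal, Gokalp and Hanasusanto \cite{MGH} showed, building on a theorem of Burer \cite{Burer}, that \eqref{eq:robust} has an exact copositive reformulation whenever $\Xi$ is a bounded mixed-integer polyhedral set. They expand each integer parameter into $Q$ bits, so that the order of their matrix inequality grows only linearly with $Q$. For computations they substitute a semidefinite inner approximation for the copositive cone. In their newsvendor experiment this is much better than ignoring integrality, but an average gap of $13\%$ remains.

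It is natural to ask when this loss is avoidable, that is, which integer uncertainty sets admit a reformulation that is at once exact, small and built from standard convex constraints. With many integer parameters, NP-hardness stands in the way. With few, there are reasons for optimism. For one parameter, the extended formulation of Bogomolov et al.\ \cite{BFMP} gives an exact linear system of size $O(Q)$. For two parameters, the worst case can be computed in polynomial time \cite{DW}; see \cite{AH} for recent work in higher dimensions. If two parameters vary continuously in a square, there is even an exact semidefinite reformulation of constant size \cite{AB}.

Lower bounds on reformulations are the subject of the theory of extended formulations. Fiorini et al.\ \cite{FMPTW} proved an exponential bound for linear formulations of the correlation polytope, and Lee, Raghavendra and Steurer \cite{LRS} proved a stretched exponential bound for semidefinite ones. Exponential semidefinite bounds have recently been obtained for perfect matchings \cite{OAImatch}, constraint satisfaction problems \cite{KL} and stable sets \cite{BI}. In all these results the dimension of the polytope grows. In fixed dimension, counting arguments show that some polygons have no small formulation, without identifying them \cite{FRT,BDP}, while the general degree bound of \cite{GPT} is less than logarithmic in the number of facets. None of these results excludes a reformulation of size $O(Q)$ for two integer parameters.

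In this paper, we answer the question for pure integer uncertainty in every fixed dimension. The size of a reformulation is defined in Section~\ref{sec:form}. It is at most the number of variables plus the total degree of the constraints, where a matrix inequality is charged its order and an exponential or power cone is charged a constant. Our contributions are the following.
\begin{enumerate}
\item For $\Xi=\{0,\dots,N\}^2$, every convex reformulation of the generic constraint \eqref{eq:robust} has size at least $N^c$ for large $N$, where $c>0$ is an absolute constant. Arbitrary real coefficients are allowed. The bound also holds for conservative approximations that have relative accuracy $N^{-5}$ on concave costs.
\item If $\Xi$ consists of the integer points of a polytope of fixed dimension, then the least size of an exact reformulation is polynomially related, up to a factor $Q$, to the number of lines needed to cover $\Xi$. In this sense no convex reformulation does substantially better than treating one line at a time.
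\item The lower bound extends to the convex costs $\|\bm A\bm\xi\|^2+\bm b^\top\bm\xi+b_0$ of \cite{MGH} over a product of two polygons, and to the set of first and second moments of distributions on $\{0,\dots,N\}^2$. The latter is an explicit polytope in $\RR^5$.
\end{enumerate}

The proof starts from the split inequalities $(a\xi_1+\xi_2-b)(a\xi_1+\xi_2-b-1)\ge0$, which hold on $\ZZ^2$ for all integers $a,b$ \cite{BL,BT}. Inequalities of this type also underlie \cite{LRS}. Each of them fails on a thin strip, and a reformulation must contain a certificate for each. Averaging the certificates of the strips through a real point gives a certificate for an inequality that fails at that point. We show that, if the reformulation has few variables, these averages can be chosen to follow a rational curve of low degree along a long segment. Such a curve cannot leave the reformulation at every integer point of the segment, and so it certifies a false inequality.

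Several ingredients have precedents. Scheiderer \cite{Sch} uses locally smooth certificates to rule out semidefinite representations, and the counting of connected components is classical in algebraic complexity \cite{BenOr}. Our normalization by a simplex of maximum volume follows Rothvo\ss\ \cite{Rot}. That averaging over directions creates smoothness is the principle of velocity averaging \cite{GLPS}. In the plane it gains only half a derivative, whereas we need more than two. The new step is an averaging estimate whose error is measured by the \emph{local} size of the averaged function, and which can therefore be iterated. To prove it we borrow the multiscale geometry of butterfly algorithms and discrete Radon transforms \cite{Brady,CDY} and the removal of outliers by leverage \cite{DV}.

Section~\ref{sec:form} defines convex reformulations and states the lower bound. Section~\ref{sec:lower} derives it from a selection theorem, which is proved in Section~\ref{sec:select}. Section~\ref{sec:ext} contains the extensions, and Section~\ref{sec:concl} concludes.

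\paragraph{Notation:} We write $\mathbf e$ for the all-ones vector and $\mathbb I$ for the identity matrix. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We set $\Xi_N=\{0,\dots,N\}^2$ and $\sigma(t)=t(t-1)$. A \emph{rational curve of degree at most $k$} is a map $\bm p/p_0$, where $p_0\not\equiv0$ and the components of $\bm p$ are real univariate polynomials of degree at most $k$. The real roots of $p_0$ are its \emph{poles}.

\section{Problem Formulation}\label{sec:form}
Let $\Xi$ be nonempty and compact. For a polynomial $q$ of degree at most two, put $Z(q)=\max_{\bm\xi\in\Xi}q(\bm\xi)$. When the decisions in \eqref{eq:robust} are the coefficients themselves, the feasible set is the cone
\[
\K(\Xi)=\{q:\ \deg q\le2,\ Z(q)\le0\}.
\]
A \emph{conservative approximation} of $\K(\Xi)$ consists of a convex set $\F\subseteq\RR^n$ and an affine map $\pi$ with $\pi(\F)\subseteq\K(\Xi)$. It is an \emph{exact reformulation} if $\pi(\F)$ contains every $q$ with $Z(q)<0$. It has \emph{accuracy $\varepsilon$ on concave costs} if $\pi(\F)$ contains every concave $q$ with $Z(q)<-\varepsilon(\max_\Xi q-\min_\Xi q)$.

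We measure the complexity of the constraints as follows. The \emph{crossing number} of a set $\F\subseteq\RR^n$ is the least $d\in[0,\infty]$ such that, for every $k\ge1$ and every rational curve $\bm\Gamma$ of degree at most $k$, the set $\{s:\bm\Gamma(s)\in\F\}$ has at most $dk$ boundary points other than poles. The \emph{size} of $\F$ is $n+d$.

\begin{lem}\label{lem:cross}
The crossing number is subadditive under unions and intersections, and it does not increase under complements and affine preimages. It is at most $1$ for an affine subspace, at most $m$ for a polynomial inequality of degree $m$, at most $m$ for a hyperbolicity cone of degree $m$ (in particular for the positive semidefinite cone of order $m$), and at most $15$ for the three-dimensional exponential and power cones.
\end{lem}
\begin{proof}
The closure properties follow from the definition. A polynomial of degree $m$ either vanishes identically along $\bm\Gamma$ or has at most $mk$ zeros on it. This settles affine subspaces and polynomial inequalities.

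A hyperbolicity cone consists of the points $\bm y$ for which all roots of a real-rooted polynomial $\sum_{j=0}^m h_j(\bm y)t^j$ are nonnegative, where $h_m=1$ and $\deg h_j\le m-j$. Let $j$ be minimal with $h_j\circ\bm\Gamma\not\equiv0$. Where $h_j(\bm\Gamma(s))\ne0$, exactly $j$ roots vanish, and the others are real, nonzero and continuous in $s$. Membership is locally constant there.

Finally, let $\bm\Gamma=(u,v,w)/p_0$. Put $\phi=u/v+\log|v/w|$ for the exponential cone and $\phi=\log|w|-\theta\log|u|-(1-\theta)\log|v|$ for the power cone with exponent $\theta$. The numerator of $\phi'$ has degree at most $3k$. Cut the real line at the roots of this numerator and of $p_0,u,v,w$, ignoring polynomials that vanish identically. There are at most $7k$ cuts. Between them, membership is either constant or equivalent to $\phi\le0$ with $\phi$ monotone. Hence there are at most $14k+1$ boundary points.
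\end{proof}

Thus a semidefinite program with $n$ variables and matrix inequalities of total order $m$ has size at most $n+m+1$. The model is strictly more general than semidefinite programming, since already some hyperbolicity cones have no semidefinite representation \cite{OAIhyp}.

\begin{ex}[Copositive Reformulation]
Let $N<2^Q$. After two slack variables are added, \cite[Theorem 2 and Section 5.3]{MGH} gives an exact reformulation of $\K(\Xi_N)$ with $O(Q)$ variables and one copositive constraint of order $4Q+5$. Every inner approximation of the copositive cone by a convex cone turns it into a conservative approximation in the above sense.
\end{ex}

\begin{ex}[Two-Stage Problems]
Consider the second-stage cost $\inf\{\bm\xi^\top\bm y:\bm y\ge\bm T\bm\xi+\bm h\}$ with $\bm\xi\in\Xi_N$ and first-stage decisions $(\bm T,\bm h)$. This is a linear problem with complete recourse and two recourse variables, and it belongs to the two-stage class of \cite{MGH}. Its value is $\bm\xi^\top\bm T\bm\xi+\bm h^\top\bm\xi$. The epigraph of the worst-case cost therefore maps linearly onto $\K(\Xi_N)$, and lower bounds for $\K(\Xi_N)$ apply to it.
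\end{ex}

\begin{thm}[Exponential Lower Bound]\label{thm:main}
There is an absolute constant $c>0$ such that, for all sufficiently large $N$, every conservative approximation of $\K(\Xi_N)$ with accuracy $N^{-5}$ on concave costs has size at least $N^c$. In particular, this holds for every exact reformulation.
\end{thm}

\section{The Exponential Lower Bound}\label{sec:lower}
In this section, we state the selection theorem and use it to prove Theorem~\ref{thm:main}.

\subsection{A Selection Theorem}
Let $M=2^J$, and let $0=\alpha_0<\dots<\alpha_{M-1}$ be real numbers whose consecutive differences lie in $[\frac12,1]$. We identify each element $u=(a,\beta)$ of
\[
\mathcal L=\{0,\dots,M-1\}\times[0,4M)
\]
with the line $\{(x,s):s+\alpha_ax=\beta\}$. The set $\mathcal L$ carries the product of counting measure and Lebesgue measure.

\begin{thm}[Rational Selection]\label{thm:select}
There are absolute constants $c_0\in(0,1)$ and $J_0\in\mathbb N$ such that the following holds whenever $J$ is a sufficiently large multiple of $J_0$. Let $\U\subseteq\mathcal L$ be a measurable set that contains at least half of $\{a\}\times[h,h+1)$ for every $a$ and every integer $0\le h<4M$. Let $r\le M^{c_0}$, and let $\bm v:\mathcal L\to[-1,1]^r$ be measurable with $\mathbf e^\top\bm v\equiv1$. Then there are a number $x\in[0,1)$, a set $\mathcal G\subseteq[0,2M]$ of measure at least $\frac14$, and a rational curve $\bm\Gamma$ of degree at most $M$, with $\mathbf e^\top\bm\Gamma\equiv1$ and no pole in $\mathcal G$, such that for all $s\in\mathcal G$ the point $\bm\Gamma(s)$ lies within $\ell_\infty$-distance $M^{-10}$ of
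\[
\conv\{\bm v(u):\ u\in\U\text{ passes through }(x,s)\}.
\]
\end{thm}
No regularity of $\bm v$ is assumed. The error is also far smaller than the fluctuation $M^{-1/2}$ that one expects from a plain average of $M$ terms.

\subsection{Certificates for Split Inequalities}
The next proposition is the common source of all our lower bounds.

\begin{prop}\label{prop:core}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $N$. Let $\F\subseteq\RR^n$ be convex and contain points $\bm y_{ab}$, $(a,b)\in\Xi_N$. Let $\ell(\bm z,\bm y)$ be affine in $\bm y$ and a polynomial of degree at most two in $\bm z\in\RR^2$. Assume that
\begin{enumerate}
\item[(i)] $\ell(\bm z,\bm y)\ge0$ for all $\bm z\in\Xi_N$ and $\bm y\in\F$;
\item[(ii)] $\ell(\bm z,\bm y_{ab})\le\sigma(az_1+z_2-b)+\frac1{16}$ for all $\bm z\in[0,N]^2$ and $(a,b)\in\Xi_N$.
\end{enumerate}
Then $\F$ has size at least $N^c$.
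\end{prop}
\begin{proof}
Let $J$ be the largest multiple of $J_0$ for which $M=2^J$ satisfies $5M^4\le N$. Then $M=\Theta(N^{1/4})$. Let $d$ be the crossing number of $\F$. We show that $n+1>M^{c_0}$ or $d\ge M/80-3$, which gives the claim with $c=c_0/5$. Assume that $n+1\le M^{c_0}$ and $d<\infty$.

Consider the points $\bm y_{ab}$ with $a<M$ and $b\le5M^4$. Among them choose $\bar{\bm y}_1,\dots,\bar{\bm y}_r$ spanning a simplex of maximum volume in their affine hull. Then $r\le n+1$, and by Cramer's rule all these points have barycentric coordinates in $[-1,1]^r$.

Define
\[
\bm z(x,s)=M^3\Big(x+\frac{s}{20M},\,s\Big),\qquad \rho_a=M^3\Big(1+\frac a{20M}\Big),\qquad \alpha_a=\frac{a}{1+a/(20M)} .
\]
The consecutive differences of the $\alpha_a$ lie in $[\frac12,1]$, and
\begin{equation}\label{eq:shear}
az_1(x,s)+z_2(x,s)=\rho_a(s+\alpha_ax).
\end{equation}
For $u=(a,\beta)\in\mathcal L$, put $b(u)=\lfloor\rho_a\beta\rfloor\le5M^4$, and let $\bm v(u)$ be the vector of barycentric coordinates of $\bm y_{a,b(u)}$. Let $\U$ consist of the lines with $\rho_a\beta-b(u)\in[\frac15,\frac45]$. Theorem~\ref{thm:select} applies and yields $x$, $\mathcal G$ and $\bm\Gamma$.

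Round $x$ down to a multiple $x'$ of $1/(20M^4)$, and write $\bm z(s)=\bm z(x',s)$. For $s\in[0,2M]$ we have $\bm z(s)\in[0,2M^3]\times[0,2M^4]\subseteq[0,N]^2$. Moreover, $\bm z(s)$ is integral whenever $M^3s+20M^4x'$ is an integer multiple of $20M$. These values of $s$ form an arithmetic progression with difference $20M^{-2}$.

Suppose that $u=(a,\beta)\in\U$ passes through $(x,s)$. Rounding $x$ decreases the left-hand side of \eqref{eq:shear} by at most $\frac1{20}$. Hence $az_1(s)+z_2(s)-b(u)$ lies in $[\frac3{20},\frac45]$, where $\sigma<-\frac18$. By (ii),
\begin{equation}\label{eq:negative}
\ell(\bm z(s),\bm y_{a,b(u)})\le-\tfrac1{16}.
\end{equation}
Assumption (ii) also gives $\ell(\bm z(s),\bar{\bm y}_k)\le30M^8$ for all $k$.

Set $\eta=M^{-9}$, and consider the rational curve
\[
\bm Y(s)=\sum_{k=1}^r\Big((1-\eta)\Gamma_k(s)+\frac\eta r\Big)\bar{\bm y}_k
\]
of degree at most $M$. For $s\in\mathcal G$, Theorem~\ref{thm:select} gives
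\[
\bm Y(s)=(1-\eta)\bm y+\sum_{k=1}^r\Big(\frac\eta r+(1-\eta)\epsilon_k\Big)\bar{\bm y}_k ,
\]
where $\bm y$ is a convex combination of points satisfying \eqref{eq:negative}, $\sum_k\epsilon_k=0$, and $|\epsilon_k|\le M^{-10}\le\eta/r$. The coefficients in the last sum are nonnegative and add up to $\eta$. Since $-(1-\eta)/16+30\eta M^8<0$, we conclude that
\begin{equation}\label{eq:both}
\bm Y(s)\in\F\qquad\text{and}\qquad\ell(\bm z(s),\bm Y(s))<0.
\end{equation}

Delete from $[0,2M]$ the poles of $\bm Y$, the boundary points of $\{s:\bm Y(s)\in\F\}$, and the zeros of the nonzero rational function $\ell(\bm z(s),\bm Y(s))$. These are at most $M+dM+(M+2)$ points, so at most $(d+3)M$ intervals remain. If one of them meets $\mathcal G$, then \eqref{eq:both} holds throughout it. By (i) it then contains no $s$ with $\bm z(s)$ integral, so its length is at most $20M^{-2}$. Therefore $\frac14\le20(d+3)/M$, as claimed.
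\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $(a,b)\in\Xi_N$, the concave quadratic $q_{ab}(\bm\xi)=-\sigma(a\xi_1+\xi_2-b)-\frac1{16}$ satisfies $Z(q_{ab})\le-\frac1{16}$, and its values on $\Xi_N$ differ by at most $9N^4$. For large $N$ there is thus a point $\bm y_{ab}\in\F$ with $\pi(\bm y_{ab})=q_{ab}$. Let $\ell(\bm z,\bm y)$ be the value of the polynomial $-\pi(\bm y)$ at $\bm z$. Then (i) holds because the approximation is conservative, and (ii) holds with equality. Proposition~\ref{prop:core} completes the proof.
\end{proof}

\section{Proof of the Selection Theorem}\label{sec:select}
We first organize the lines of $\mathcal L$ in a network. We then show that averages over the lines through a short vertical segment are close to polynomials, with an error proportional to the size of the function on those lines only. Finally, we apply this estimate repeatedly, each time magnifying the directions in which the vectors $\bm v(u)$ are small.

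\subsection{A Network of Lines}
A \emph{node of level} $j\in\{0,\dots,J\}$ is a triple $\nu=(\B,I,h)$. Here, $\B\subseteq\{0,\dots,M-1\}$ is a dyadic block of $2^j$ consecutive indices, $I=[x_I,x_I+2^{-j})\subseteq[0,1)$ is a dyadic interval, and $h\in\ZZ$. Nodes of level $0$ are \emph{leaves}, and nodes of level $J$ are \emph{roots}. Write $\alpha_\B=\alpha_{\min\B}$. For $j\ge1$, the two \emph{children} of $\nu$ are
\[
\big(\B',\,I',\,h+\lfloor(\alpha_{\B'}-\alpha_\B)x_I\rfloor\big),
\]
where $\B'$ is either half of $\B$ and $I'\supset I$ is the dyadic interval of twice the length. Thus a node of level $j$ has $2^g$ descendants of level $j-g$, one for each sub-block. Conversely, a node of level $j-g$ descends from exactly $2^g$ nodes of level $j$, one for each dyadic subinterval of length $2^{-j}$ of its interval.

Let $g$ divide $J$. A \emph{$g$-pruning} assigns a measurable set $\U_\nu\subseteq\mathcal L$ to every node whose level is a multiple of $g$, subject to two rules. For a leaf $(\{a\},[0,1),h)$, we require $\U_\nu\subseteq\{a\}\times[h,h+1)$. For a node of level $j\ge g$, the set $\U_\nu$ is the union of the sets $\U_{\nu'}$ over some of its descendants $\nu'$ of level $j-g$, which we call \emph{kept}. This union is disjoint. If $g\mid g'$ and $g'\mid J$, then a $g$-pruning is also a $g'$-pruning. For a node of level $j$ and a bounded measurable function $f$ on $\mathcal L$, we define
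\[
\|f\|_\nu^2=2^{-j}\int_{\U_\nu}f^2,\qquad |f|_\nu=\sup_{\U_\nu}|f|,
\]
with $\sup\emptyset=0$. The \emph{mass} of $\nu$ is $\|1\|_\nu^2\le1$.

A root $\nu=(\B,I,h)$ is \emph{central} if $M\le h<2M$. There are $M^2$ central roots. Fix one of them, a point $x\in I$ and an index $a$. Let $\B_j$ and $I_j$ be the blocks and intervals on the path from $\nu$ to its leaf $(\{a\},[0,1),h_a)$. The numbers $\Delta_j=\alpha_{\B_{j-1}}-\alpha_{\B_j}\in[0,2^{j-1}]$ add up to $\alpha_a$, and $0\le\Delta_jx-\lfloor\Delta_jx_{I_j}\rfloor\le\frac32$. Hence
\begin{equation}\label{eq:drift}
h+\alpha_ax-\tfrac32J\le h_a\le h+\alpha_ax .
\end{equation}
In particular $0\le h_a<3M$. Moreover, every line of $\U_\nu$ crosses the vertical line with abscissa $x$ at a height in
\[
\I_\nu=[h-2J,h+1]\subseteq[0,2M],
\]
an interval of length at most $3J$.

\subsection{Outliers and Local Averaging}
The dimension of a space of functions enters only through the following standard fact.

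\begin{lem}\label{lem:lev}
Let $(E_\omega)$ be an integrable family of positive semidefinite quadratic forms on a space of dimension at most $R$, and let $\bar E=\int E_\omega\,d\omega$. Then there is a measurable function $\kappa_\omega\ge0$ with $\int\kappa_\omega\,d\omega\le R$ and $E_\omega\le\kappa_\omega\bar E$ for almost all $\omega$.
\end{lem}
\begin{proof}
Almost all $E_\omega$ vanish on the kernel of $\bar E$. Take an $\bar E$-orthonormal basis $(f_k)$ of a complement of this kernel, and put $\kappa_\omega=\sum_kE_\omega(f_k)$. The largest eigenvalue of a positive semidefinite matrix is at most its trace.
\end{proof}

In the next two lemmas we fix a $g$-pruning, put $m=2^g$, and let $V$ be a vector space of bounded measurable functions on $\mathcal L$ with $\dim V\le R$.

\begin{lem}[Outlier Removal]\label{lem:prune}
For every $\kappa\ge1$ there is a $g$-pruning with sets $\U'_\nu\subseteq\U_\nu$ such that every root $\nu$ loses mass at most $(J/g+1)R/\kappa$ and satisfies
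\[
\sup_{\U'_\nu}f^2\le\kappa^{J/g+1}\|f\|_\nu^2\qquad\forall f\in V.
\]
The norm on the right refers to the original pruning.
\end{lem}
\begin{proof}
At a leaf, apply Lemma~\ref{lem:lev} to the forms $f(u)^2$, $u\in\U_\nu$. Delete the exceptional null set and the lines with $\kappa_u>\kappa$. They have measure at most $R/\kappa$.

At a higher node, $\|f\|_\nu^2=\frac1m\sum_{\nu'\text{ kept}}\|f\|_{\nu'}^2$. By Lemma~\ref{lem:lev}, all but at most $mR/\kappa$ of the kept descendants satisfy $\|f\|_{\nu'}^2\le\kappa\|f\|^2_\nu$ on $V$. Let $\U'_\nu$ be the union of $\U'_{\nu'}$ over those that do. The mass lost at $\nu$ exceeds the largest loss among its descendants by at most $R/\kappa$. Both claims follow by induction, with $j$ in place of $J$ at level $j$.
\end{proof}

For a node $\nu=(\B,I,h)$ of level $j$ and any $x\in\RR$, define the average
\[
(\mathcal R_{\nu,x}f)(s)=2^{-j}\sum_{a\in\B}(f\mathbf 1_{\U_\nu})(a,s+\alpha_ax),\qquad s\in\RR .
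\]

\begin{lem}[Local Averaging]\label{lem:avg}
There is an absolute constant $C$ with the following property. Let $\nu$ be a uniformly random central root, and let $x$ be uniform in its dyadic interval. There is a random variable $\theta=\theta(\nu,x)\ge0$ with
\[
\mathbb E\,\theta\le(4CR)^{J/g+1}/M
\]
such that, almost surely, every $f\in V$ admits a polynomial $p$ of degree at most $17Jm$ with
\[
\|\mathcal R_{\nu,x}f-p\|_{L^2(\I_\nu)}\le(\sqrt\theta+M^{-1})\,|f|_\nu .
\]
\end{lem}
\begin{proof}
Let $W$ be the probability density proportional to $W_0(x)+W_0(x+2\pi)$, where $W_0(x)=x^{-2}\sin^2(x/4)$. It lies between two positive multiples of $(1+x^2)^{-1}$, and $\int W(x)e^{i\zeta x}dx=0$ for $|\zeta|\ge\frac12$. For a dyadic interval $I$, put $W_I(x)=|I|^{-1}W((x-x_I)/|I|)$. There is an absolute constant $C$ such that
\begin{equation}\label{eq:weights}
|I|^{-1}\mathbf 1_I\le CW_I\qquad\text{and}\qquad\frac1m\sum_{I\subset I',\ |I|=|I'|/m}W_I\le CW_{I'} .
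\end{equation}
For the second inequality, rescale to $I'=[0,1)$. The left side is then $\sum_{k=0}^{m-1}W(mx-k)$, which is $O(1)$ everywhere and $O(x^{-2})$ for $|x|\ge2$.

Let $\Pi$ be the orthogonal projection of $L^2(\RR)$ onto the frequencies $|\zeta|\ge m$. Define quadratic forms on $V$ by
\[
E_{\nu,I}(f)=\int_\RR W_I(x)\,\|\Pi\mathcal R_{\nu,x}f\|_{L^2(\RR)}^2\,dx ,
\]
and write $E_\nu=E_{\nu,I}$ when $I$ is the interval of $\nu$. Let $\theta_\nu$ be the least nonnegative number with $E_\nu(f)\le\theta_\nu|f|_\nu^2$ on $V$. The triangle inequality gives $\theta_\nu\le1$. At most $4M^2$ leaves have $\U_\nu\neq\emptyset$, so the sum of $\theta_\nu$ over all leaves is at most $4M^2$.

Let $\nu=(\B,I,h)$ have level $j\ge g$. Then $\mathcal R_{\nu,x}f=\frac1m\sum_{\nu'\text{ kept}}\mathcal R_{\nu',x}f$. After a Fourier transform in $s$, the term with index $a$ depends on $x$ only through the factor $e^{i\zeta\alpha_ax}$. If $a$ and $a'$ lie in distinct, nonadjacent sub-blocks of length $2^{j-g}$ and $|\zeta|\ge m$, then
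\[
|\zeta|\,|\alpha_a-\alpha_{a'}|\,|I|\ge m\,2^{j-g-1}\,2^{-j}=\tfrac12 ,
\]
and so $\int W_I(x)e^{i\zeta(\alpha_a-\alpha_{a'})x}dx=0$. By Plancherel's theorem, the contributions of nonadjacent sub-blocks are orthogonal. Separating even and odd sub-blocks gives
\begin{equation}\label{eq:orth}
E_\nu\le\frac2{m^2}\sum_{\nu'\text{ kept}}E_{\nu',I}.
\end{equation}

Now fix a node $\nu'$ of level $j-g$, and let $\nu$ range over its $m$ ancestors of level $j$, with intervals $I$. By \eqref{eq:weights}, the mean of the $m$ forms $E_{\nu',I}$ is at most $CE_{\nu'}$. Lemma~\ref{lem:lev} provides numbers $\kappa_{\nu\nu'}\ge0$ with
\[
E_{\nu',I}\le C\kappa_{\nu\nu'}E_{\nu'}\qquad\text{and}\qquad\sum_\nu\kappa_{\nu\nu'}\le mR .
\]
For a kept descendant we have $|f|_{\nu'}\le|f|_\nu$. Hence \eqref{eq:orth} implies $\theta_\nu\le2Cm^{-2}\sum_{\nu'}\kappa_{\nu\nu'}\theta_{\nu'}$, and therefore
\[
\sum_{\nu\text{ of level }j}\theta_\nu\le\frac{2CR}m\sum_{\nu'\text{ of level }j-g}\theta_{\nu'} .
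\]
Since $m^{J/g}=M$, the mean of $\theta_\nu$ over the central roots is at most $4(2CR)^{J/g}/M$.

For a central root $\nu$, apply Lemma~\ref{lem:lev} to the forms $\|\Pi\mathcal R_{\nu,x}f\|^2_{L^2(\RR)}$ with $x$ uniform in $I$. By \eqref{eq:weights}, their mean is at most $CE_\nu$. Put $\theta=C\kappa_x\theta_\nu$. Then $\mathbb E\,\theta$ obeys the stated bound, and almost surely
\[
\|\Pi\mathcal R_{\nu,x}f\|_{L^2(\RR)}\le\sqrt\theta\,|f|_\nu\qquad\forall f\in V.
\]

It remains to approximate $F=\mathcal R_{\nu,x}f-\Pi\mathcal R_{\nu,x}f$. Its Fourier transform is supported in $[-m,m]$ and bounded by $\|\mathcal R_{\nu,x}f\|_{L^1}\le|f|_\nu$. Thus $|F^{(k)}|\le m^{k+1}|f|_\nu$. For $k=17Jm$, the Taylor polynomial of degree $k-1$ at a point of $\I_\nu$ has error at most
\[
m\,(3eJm/k)^k|f|_\nu\le m\,2^{-17Jm}|f|_\nu
\]
on $\I_\nu$. Its error in $L^2(\I_\nu)$ is therefore at most $M^{-1}|f|_\nu$.
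\end{proof}

\subsection{Increasing the Precision}
The iteration below inverts polynomial matrices. The next lemma clears the resulting denominators.

\begin{lem}\label{lem:cutoff}
Let $\Delta$ be a polynomial of degree at most $2k$, $k\ge1$, that is positive on $\RR$. Let $\I$ be a compact interval of length $l\ge1$, and let $0<\varepsilon\le1$. There is a polynomial $\Psi$, divisible by $\Delta$ and of degree at most $66k^4l^2/\varepsilon^2$, such that $0\le\Psi\le1$ on $\I$ and $\Psi\ge\frac12$ on $\I$ outside a set of measure at most $\varepsilon$.
\end{lem}
\begin{proof}
Up to a constant, $\Delta$ is a product of at most $k$ real quadratics $\phi_z(s)=|s-z|^2/\max_{s'\in\I}|s'-z|^2$ with $z\in\mathbb C$. Put $t=\lceil32k^3l^2/\varepsilon^2\rceil$ and $\Psi=\prod_z\big(1-(1-\phi_z)^t\big)$. Only the last claim needs an argument. Outside a set of measure $\varepsilon$, all roots satisfy $|s-z|\ge\varepsilon/(2k)$. Then
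\[
\phi_z(s)\ge\Big(\frac{|s-z|}{|s-z|+l}\Big)^2\ge\frac{\varepsilon^2}{16k^2l^2},
\]
so that $(1-\phi_z(s))^t\le e^{-2k}\le1/(2k)$ and $\Psi(s)\ge\frac12$.
\end{proof}

With Lemmas \ref{lem:prune}--\ref{lem:cutoff} in hand, we can prove the selection theorem.

\begin{proof}[Proof of Theorem \ref{thm:select}]
Set $S=145$, $J_0=1100^{S+1}$ and $c_0=1/(10J_0)$. Write $J=J_0g_0$, and define
\[
g_i=1100^ig_0,\qquad m_i=2^{g_i},\qquad D_i=m_{i-1}^5,\qquad\kappa_i=m_{i-1}^{11}=m_i^{1/100}.
\]
Then $M=m_{S+1}$, $r\le m_0^{1/10}$ and $J=O(\log m_0)$. For $1\le i\le S$ we have $\kappa_i^{J/g_i+1}\le M^{0.02}$. All estimates below hold for sufficiently large $g_0$.

\medskip\noindent\emph{Step 1: Choice of a segment.}
Let $V_i$ be spanned by the functions $p(\alpha_a,\beta)\,v_k(a,\beta)\,v_l(a,\beta)$ on $\mathcal L$, where $p$ is a polynomial of degree at most $2D_i$. Its dimension is at most $R_i=r^2(2D_i+1)^2\le9m_{i-1}^{10.2}$. Since $\mathbf e^\top\bm v\equiv1$, it also contains the functions $p(\alpha_a,\beta)\,v_k(a,\beta)$.

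Let pruning number $0$ assign $\U\cap(\{a\}\times[h,h+1))$ to each leaf and keep all descendants. By \eqref{eq:drift}, every central root has mass at least $\frac12$. For $i=1,\dots,S$, regard pruning $i-1$ as a $g_i$-pruning, and apply Lemma~\ref{lem:prune} with $V_i$ and $\kappa_i$ to obtain pruning $i$. The total loss of mass at a root is $O(Jm_0^{-0.8})=o(1)$.

Apply Lemma~\ref{lem:avg} to pruning $i$ and the space $V_i$. As $4CR_i\le\kappa_i$, the resulting variable $\theta_i$ has mean at most $M^{-0.98}$. Fix a central root $\nu$ and a point $x$ for which the conclusion of that lemma holds with $\theta_i\le SM^{-0.98}$ for all $i$.

Write $\I=\I_\nu$. For $s\in\I$, let $\bm v_a(s)=\bm v(a,s+\alpha_ax)$, and let $\chi^i_a(s)\in\{0,1\}$ indicate whether the line $(a,s+\alpha_ax)$ belongs to the set of $\nu$ in pruning $i$. Then $\chi_a^0\ge\chi_a^1\ge\dots\ge\chi_a^S$. Define
\[
\bm\mu_i=\frac1M\sum_a\chi^i_a\bm v_a,\qquad\bm\Sigma_i=\frac1M\sum_a\chi_a^i\bm v_a\bm v_a^\top .
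\]
Let $\bm G(s)$ be an $r\times r$ polynomial matrix of degree at most $D_i$. After the substitution $s=\beta-\alpha_ax$, the components of $\bm G\bm v$ and their pairwise products belong to $V_i$. This has two consequences.
\begin{enumerate}
\item[(a)] By Lemma~\ref{lem:prune}, applied to each component, whenever $\chi_a^i(s)=1$ we have
\[
\|\bm G(s)\bm v_a(s)\|^2\le M^{0.02}\int_\I\tr(\bm G\bm\Sigma_{i-1}\bm G^\top).
\]
\item[(b)] Suppose that $\|\bm G(s)\bm v_a(s)\|\le1$ whenever $\chi_a^i(s)=1$. By Lemma~\ref{lem:avg}, each entry of $\bm G\bm\mu_i$ and of $\bm G\bm\Sigma_i\bm G^\top$ is within $M^{-0.48}$, in $L^2(\I)$, of a polynomial of degree at most $17Jm_i$.
\end{enumerate}

\noindent\emph{Step 2: Successive rescalings.}
We construct polynomial matrices $\bm G_1,\dots,\bm G_S$ with $\deg\bm G_i\le D_i$ and
\begin{equation}\label{eq:frame}
\|\bm G_i(s)\bm v_a(s)\|\le1\qquad\text{whenever }\chi^i_a(s)=1 .
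\end{equation}
We start with $\bm G_1=\mathbb I/\sqrt r$. Given $\bm G_i$, property (b) yields a polynomial vector $\bm p_i$ and a symmetric polynomial matrix $\bm P_i$, both of degree at most $17Jm_i$, such that $\bm E_i=\bm G_i\bm\Sigma_i\bm G_i^\top-\bm P_i$ satisfies
\begin{equation}\label{eq:L2}
\int_\I\big(\|\bm G_i\bm\mu_i-\bm p_i\|^2+\|\bm E_i\|_F^2\big)\le2r^2M^{-0.96}\le M^{-0.94}.
\end{equation}
Put $\delta=M^{-1/5}$ and $\gamma=M^{-1/12}$. For $i<S$, apply Lemma~\ref{lem:cutoff} to $\Delta=\det(\bm P_i^2+\delta^2\mathbb I)$ with $k=17Jrm_i$ and $\varepsilon=1/(8S)$. Call the result $\Psi_i$, and set
\[
\bm T_i=\Psi_i\,\delta^2(\bm P_i^2+\delta^2\mathbb I)^{-1},\qquad\bm G_{i+1}=\frac6\gamma\,\bm T_i\bm G_i .
\]
Since $\Delta$ divides $\Psi_i$, the matrix $\bm T_i$ is polynomial, of degree $O(J^6r^4m_i^4)$. Hence $\deg\bm G_{i+1}\le m_i^5=D_{i+1}$. On $\I$ we have $\|\bm T_i\|\le1$. We also have $\|\bm T_i\bm P_i\bm T_i\|\le\delta$, because $\delta^4|t|/(t^2+\delta^2)^2\le\delta$ for all real $t$. Therefore
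\[
\int_\I\tr(\bm T_i\bm G_i\bm\Sigma_i\bm G_i^\top\bm T_i)\le\int_\I\big(r\delta+\sqrt r\,\|\bm E_i\|_F\big)\le3Jr\delta+\sqrt{3Jr}\,M^{-0.47}\le M^{-0.19}.
\]
Property (a) with index $i+1$ now gives $\|\bm T_i\bm G_i\bm v_a\|\le M^{-0.085}\le\gamma/6$ whenever $\chi_a^{i+1}=1$. This is \eqref{eq:frame} for $i+1$.

Let $\mathcal G$ be the set of $s\in\I$ at which $\chi^S_a=1$ for some $a$, $\Psi_i\ge\frac12$ for all $i<S$, and
\begin{equation}\label{eq:pointwise}
\|\bm G_i\bm\mu_i-\bm p_i\|\le M^{-0.45},\qquad\|\bm E_i\|\le M^{-0.45}\qquad\text{for all }i\le S .
\end{equation}
The first condition holds on a set whose measure is at least the final mass of $\nu$, hence at least $\frac12-o(1)$. The second fails on a set of measure at most $\frac18$. By \eqref{eq:L2}, the third fails on a set of measure at most $SM^{-0.04}$. Thus $\mathcal G$ has measure at least $\frac14$. All $\bm G_i$ are invertible on $\mathcal G$.

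\medskip\noindent\emph{Step 3: Absorption of errors.}
Fix $s\in\mathcal G$, and consider the symmetric convex sets
\[
\mathcal E_i=\{\bm w:\|\bm G_i\bm w\|\le1\},\qquad\mathcal Z_i=\Big\{\frac1M\sum_at_a\chi_a^i\bm v_a:\ |t_a|\le1\Big\}.
\]
We claim that
\begin{equation}\label{eq:absorb}
\mathcal E_{i+1}\subseteq\gamma\delta^{-2}\mathcal Z_i+\gamma\mathcal E_i\qquad(1\le i<S).
\end{equation}
Let $\bm w\in\mathcal E_{i+1}$, and put $\bm w'=\delta^2(\bm P_i^2+\delta^2\mathbb I)^{-1}\bm G_i\bm w$ and $\bm q=\delta^{-2}\bm P_i\bm w'$. Since $\Psi_i\ge\frac12$, we have $\|\bm w'\|\le\gamma/3$. By \eqref{eq:frame} and \eqref{eq:pointwise} we have $\|\bm P_i\|\le2$, and so $\|\bm q\|\le\frac23\gamma\delta^{-2}$. From $\bm G_i\bm w=\bm w'+\bm P_i\bm q$ we obtain
\[
\bm G_i(\bm w-\bm\Sigma_i\bm G_i^\top\bm q)=\bm w'-\bm E_i\bm q .
\]
The right side has norm at most $\gamma$, because $\|\bm E_i\|\le\delta^2$. Moreover, by \eqref{eq:frame},
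\[
\bm\Sigma_i\bm G_i^\top\bm q=\frac1M\sum_a(\bm q^\top\bm G_i\bm v_a)\,\chi_a^i\bm v_a\in\gamma\delta^{-2}\mathcal Z_i .
\]
This proves \eqref{eq:absorb}. Iterating it gives
\begin{equation}\label{eq:iterate}
\gamma^{S-i}\mathcal E_i\subseteq\delta^{-2}\sum_{l=1}^{S-1}\gamma^{S-l}\mathcal Z_l+\gamma^{S-1}\mathcal E_1\qquad(1\le i\le S).
\end{equation}

\noindent\emph{Step 4: The curve.}
Define the rational curve $\bm\Gamma^\circ=\sum_{i=1}^S\gamma^{S-i}\bm G_i^{-1}\bm p_i$. Its degree is at most $S(rD_S+17Jm_S)\le M$. Let $s\in\mathcal G$. By \eqref{eq:pointwise}, $\bm G_i^{-1}\bm p_i\in\bm\mu_i+M^{-0.45}\mathcal E_i$. Since $SM^{-0.45}\le\delta^2$, the inclusion \eqref{eq:iterate} yields
\[
\bm\Gamma^\circ(s)\in\bm\mu_S+\sum_{l=1}^{S-1}\gamma^{S-l}(\bm\mu_l+\mathcal Z_l)+\delta^2\gamma^{S-1}\mathcal E_1 .
\]
Every element of $\bm\mu_l+\mathcal Z_l$ is a nonnegative combination of the vectors $\chi_a^l\bm v_a$. The set $\mathcal E_1$ is the ball of radius $\sqrt r\le\delta^{-2}$, and $\gamma^{S-1}=M^{-12}$. As $\chi_a^S(s)=1$ for some $a$, we can therefore write
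\[
\bm\Gamma^\circ(s)=t\,\bar{\bm v}+\bm\epsilon,\qquad t\ge\frac1M,\qquad\bar{\bm v}\in\conv\{\bm v_a:\chi_a^0=1\},\qquad\|\bm\epsilon\|\le M^{-12}.
\]
In particular, $\mathbf e^\top\bm\Gamma^\circ(s)\ge1/(2M)$. The curve $\bm\Gamma=\bm\Gamma^\circ/\mathbf e^\top\bm\Gamma^\circ$ has degree at most $M$ and no pole in $\mathcal G$, and
\[
\|\bm\Gamma(s)-\bar{\bm v}\|_\infty=\frac{\|\bm\epsilon-(\mathbf e^\top\bm\epsilon)\bar{\bm v}\|_\infty}{\mathbf e^\top\bm\Gamma^\circ(s)}\le2M(1+\sqrt r)M^{-12}\le M^{-10}.
\]
The lines with $\chi_a^0(s)=1$ belong to $\U$ and pass through $(x,s)$. This proves the theorem.
\end{proof}

\section{Extensions}\label{sec:ext}
In this section, we apply Proposition~\ref{prop:core} to general integer uncertainty sets, to convex costs and to moment sets. Throughout, $c$ is the constant of that proposition.

\subsection{Integer Uncertainty Sets of Fixed Dimension}
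Let $\tau(\Xi)$ denote the least number of straight lines that cover a finite set $\Xi$.

\begin{thm}\label{thm:class}
For every $L\ge2$ there is a constant $C_L$ with the following property. Let $Q\ge1$, and let $\Xi\ne\emptyset$ be the set of integer points of a polytope contained in $[0,2^Q)^L$. Then every exact reformulation of $\K(\Xi)$ has size at least $\tau(\Xi)^{c/(L-1)}/C_L$, and there is an exact linear reformulation of size at most $C_L\,\tau(\Xi)\,Q$.
\end{thm}
Hence, for fixed $L$, a family of such sets has exact reformulations of size polynomial in $Q$ if and only if $\tau(\Xi)$ is bounded by a polynomial in $Q$.

The proof uses two known results. First, for $k\ge3$ the polygon $\conv\{(i,i^2):i=1,\dots,k\}$ is a projection of a polytope with at most $2\lfloor\log_2(k-1)\rfloor+2$ facets \cite[Lemma 1]{BFMP}. Second, for each $k$ there is a constant $w_k$ such that every convex body in $\RR^k$ of lattice width at least $w_k$ contains a unimodular lattice simplex \cite{AHN}.

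\begin{proof}
For the upper bound, note that a line meets $\Xi$ in an arithmetic progression with at most $2^Q$ terms. A quadratic is nonpositive on this progression if and only if a corresponding affine function is nonpositive on the polygon above. By linear programming duality, this condition can be written with $O(Q)$ variables and linear constraints. We intersect $\tau(\Xi)$ such systems.

For the lower bound, let $N\ge0$ be maximal such that $\Xi$ contains all points $\bm\xi(\bm z)=\bm\xi_0+z_1\bm u_1+z_2\bm u_2$, $\bm z\in\Xi_N$, for some $\bm\xi_0$ and some vectors $\bm u_1,\bm u_2$ that belong to a common basis of $\ZZ^L$. Let $H$ be an affine subspace of dimension $k\ge2$ spanned by integer points, and identify $H\cap\ZZ^L$ with $\ZZ^k$. If $\conv(\Xi\cap H)$ had lattice width at least $(2N+2)w_k$, it would contain the $(2N+2)$-fold dilate of a unimodular simplex. This dilate contains a square grid of side $N+1$, contrary to the choice of $N$. So $\Xi\cap H$ lies in at most $(2N+2)w_k+1$ lattice hyperplanes of $H$. Descending from $k=L$ to $k=2$, we find $\tau(\Xi)=O_L((N+1)^{L-1})$.

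There is an integral affine map $\bm\zeta:\RR^L\to\RR^2$ with $\bm\zeta(\bm\xi(\bm z))=\bm z$. The quadratics $-\sigma(a\zeta_1+\zeta_2-b)-\frac1{16}$ are negative on $\Xi$, so they have preimages $\bm y_{ab}$ in every exact reformulation $(\F,\pi)$. Let $\ell(\bm z,\bm y)$ be the value of $-\pi(\bm y)$ at $\bm\xi(\bm z)$. Proposition~\ref{prop:core} shows that the size is at least $N^c$ for large $N$. Bounded values of $N$ are covered by enlarging $C_L$.
\end{proof}

\begin{rem}
For a bounded mixed-integer polyhedral set, the lower bound holds with $\tau$ evaluated at the projection onto the integer coordinates. It suffices to restrict a reformulation to costs that do not involve the continuous parameters, which increases its size by at most one.
\end{rem}

\subsection{Convex Quadratic Costs}
The basic model of \cite{MGH} has costs that are convex in the uncertain parameters. Over $\Xi_N$, such costs only need to be checked at four corners. The lower bound returns once two more coordinates are present. Let
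\[
\Xi'_N=\big\{(\bm z,\bm w)\in\RR^2\times\RR^2:\ (z_k,w_k)\in\conv\{(i,i^2):i=0,\dots,N\},\ k=1,2\big\}.
\]
By \cite{BFMP}, this set is a projection of a polytope with $O(\log N)$ facets. Let $\K'_N$ be the set of all $(\bm A,\bm b,b_0)\in\RR^{2\times2}\times\RR^2\times\RR$ with
\[
\|\bm A\bm z\|^2+\bm b^\top\bm z-\mathbf e^\top\bm w+b_0\le0\qquad\forall(\bm z,\bm w)\in\Xi'_N .
\]

\begin{thm}
For all sufficiently large $N$, every convex set $\F$ with an affine image $\pi(\F)$ between the interior of $\K'_N$ and $\K'_N$ has size at least $N^c$.
\end{thm}
\begin{proof}
A convex function attains its maximum over $\Xi'_N$ at a vertex. So the constraint says that $q(\bm z)=\|\bm A\bm z\|^2-\|\bm z\|^2+\bm b^\top\bm z+b_0$ is nonpositive on $\Xi_N$. Fix $\varepsilon>0$, and for $\pi(\bm y)=(\bm A,\bm b,b_0)$ define
\[
\ell(\bm z,\bm y)=\frac{\|(\bm A-\mathbb I)\bm z\|^2-q(\bm z)}\varepsilon=-\frac{2\bm z^\top\bm A\bm z-2\|\bm z\|^2+\bm b^\top\bm z+b_0}\varepsilon .
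\]
This function is affine in $\bm y$ and satisfies condition (i) of Proposition~\ref{prop:core}. Given $(a,b)\in\Xi_N$, let $\bm a=(a,1)^\top$ and $\bm A=(\mathbb I-\varepsilon\bm a\bm a^\top)^{1/2}$. Choose $\bm b$ and $b_0$ so that $q(\bm z)=-\varepsilon\big(\sigma(\bm a^\top\bm z-b)+\frac1{32}\big)$. This triple is interior to $\K_N'$, and so it has a preimage $\bm y_{ab}\in\F$. Since $\|(\bm A-\mathbb I)\bm z\|^2=O_N(\varepsilon^2)$ on $[0,N]^2$, condition (ii) holds when $\varepsilon$ is small enough.
\end{proof}

\subsection{Moment Sets}
Distributionally robust models with integer support involve the set of attainable first and second moments,
\[
\mathcal M_N=\conv\{(\xi_1,\xi_2,\xi_1^2,\xi_1\xi_2,\xi_2^2):\bm\xi\in\Xi_N\}\subset\RR^5 .
\]
Our notion of size need not be preserved by duality, so a bound for $\mathcal M_N$ does not follow formally from Theorem~\ref{thm:main}. We exchange the roles of points and lines instead.

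\begin{thm}
For all sufficiently large $N$, every convex set $\F$ with an affine image $\pi(\F)=\mathcal M_N$ has size at least $N^c$.
\end{thm}
\begin{proof}
Let $\bm y_{ab}\in\F$ be a preimage of the moment vector of $\bm\xi=(a,b)$. The polynomial $\sigma(z_1\xi_1+z_2-\xi_2)$ is an affine function of the five monomials in $\bm\xi$. Let $\ell(\bm z,\bm y)$ be the value of this affine function at $\pi(\bm y)$. For integral $\bm z$ it is nonnegative at all vertices of $\mathcal M_N$, which gives condition (i) of Proposition~\ref{prop:core}. Condition (ii) holds because $\ell(\bm z,\bm y_{ab})=\sigma(az_1+z_2-b)$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For general quadratic costs, compact exact reformulations over the standard cones exist for one integer uncertain parameter and cease to exist for two. In every fixed dimension, their least size is determined, up to a polynomial and a factor $Q$, by the number of lines that cover the uncertainty set. The copositive reformulation of \cite{MGH} is thus exponentially more concise than all of them, even on instances whose worst case is computable in polynomial time.

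Two questions remain open. The exponent $c$ produced by our proof is extremely small, while the upper bound for $\Xi_N$ is $O(N\log N)$, and the true exponent is unknown. Our bound also requires accuracy $N^{-5}$, so it leaves room for small approximations of constant relative accuracy.

\end{document}
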